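\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\He}{\mathsf{H}}
\newcommand{\Sb}{\bar{S}}

\begin{document}

\title{Blind Analog Superposition Can Be Polynomially Faster than Every Digital Scheme for One-shot Distributed Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In one-shot \emph{distributed principal component analysis} (DPCA), $K$ devices report on their $N$-dimensional data to a server without feedback. We prove that simultaneous analog transmission can have polynomially smaller worst-case latency than every digital or time-sharing scheme, although no terminal has \emph{channel state information} (CSI). The channel is symbol-synchronous Rayleigh block fading with fixed array sizes. First, suppose that the $M$-th eigenvalue of the normalized pooled covariance is at least $1/K$ and at least twice the next one. At a \emph{signal-to-noise ratio} (SNR) of 0 dB per device, uncoded superposition finds the $M$ principal components to constant accuracy with a latency independent of $K$. Digital and time-sharing schemes need $\Omega(KM/\log K)$ channel uses when $M\ge200$, $N\ge2M$ and $K\ge48M$. Second, suppose that the data are i.i.d., that $K\ge N^2$, and that the total SNR of all devices is only 0 dB. We design a multilevel analog sketch that estimates the variance in any fixed subspace known only to the server. It attains the centralized mean square error $O(1/K)$ with $O(\log^2N)$ channel uses per device. For subspaces of large dimension $M\le N/4$, digital and time-sharing schemes need $\Omega(\sqrt M)$ uses per device, and this order is attained. The same lower bound and the same analog latency hold for the variance explained by the top $M$ components, given an eigengap of at least $1/(16M)$ and $K\ge M^2N^2$. The second separation comes from the gap between quantum and classical one-way communication, which a classical fading channel turns out to reproduce when many devices share it.
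\end{abstract}

\section{Introduction}

Data analytics at the network edge is often limited by the time needed to collect reports from many devices. A basic example is \emph{distributed principal component analysis} (DPCA). Its outputs are the dominant subspace of a distributed dataset, called the \emph{principal components} (PCs), and the variance that this subspace explains. In \emph{one-shot} DPCA every device reports once and receives no feedback~\cite{Fan,Garber}. Chen, Larsson and Huang~\cite{CLH} proposed to send the local PCs as uncoded \emph{multiple-input-multiple-output} (MIMO) symbols, one device after another. Fading preserves the row space of such a symbol, so the server can work without \emph{channel state information} (CSI). Their simulations show a tenfold latency reduction relative to two particular digital designs. They left simultaneous transmission for future work, since the usual over-the-air aggregation needs transmit CSI. This leads to the question studied here: \emph{without any CSI, can analog transmission be fundamentally faster for DPCA than the best digital scheme?}

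Large gains of analog over digital transmission have been proved for channels on which the signals add in phase~\cite{Gastpar,NazerGastpar,LBO}. Those results do not apply when the phases are unknown. Non-coherent aggregation adds energies instead~\cite{Goldenbaum,Frey,Dahl}. In its basic form it estimates one average with mean square error of order $1/T$ in $T$ channel uses, which is also what one bit from each of $T$ sampled devices gives. For lossless transmission of correlated sources with phases unknown to the transmitters, the digital architecture is exactly optimal~\cite{AKC}. We know of no earlier proof of a polynomial latency advantage for DPCA without CSI.

We give two such separations. The benchmark is the class of \emph{separable} schemes, in which the server obtains a separate message from each device. We charge such a scheme only for the information in its messages. The class therefore covers arbitrary quantizers, variable-length codes and Slepian--Wolf binning, as well as time-sharing with arbitrary analog codes, including the scheme of~\cite{CLH}. The contributions are as follows.

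\begin{itemize}
\item \emph{A nearly linear gain for the PCs:} Under a relative eigengap and a sufficient \emph{signal-to-noise ratio} (SNR), uncoded superposition estimates the PCs with a latency that does not depend on the number $K$ of devices (Theorem~\ref{th:pc}). If the weakest of the $M$ components may have eigenvalue $1/K$, separable schemes must convey $\Omega(M)$ nats per device in the worst case, provided that $M\ge200$, $N\ge2M$ and $K\ge48M$ (Theorem~\ref{th:pcconv}). For fixed dimensions and 0 dB per device, the latency gain is $\Omega(K/\log K)$. No scheme can gain more than $K$.

\item \emph{A polynomial gain for the variance at fixed total power:} We design a blind multilevel sketch of the pooled covariance. For every dataset with $K\ge N$, it answers any fixed linear query of unit operator norm with mean square error $O(\log^2N/T)$ once $T\ge N^2$ (Theorem~\ref{th:sketch}). For i.i.d.\ data and $K\ge N^2$, this gives centralized accuracy with $O(\log^2N)$ channel uses per device. Separable schemes need $\Theta(\sqrt M)$ nats per device to do the same for subspaces of large dimension $M\le N/4$ (Theorem~\ref{th:varconv}). Under an eigengap and with $K\ge M^2N^2$, the separation extends to the variance explained by the PCs, where the server has no private input (Corollary~\ref{co:gap}).
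\end{itemize}

Both separations are worst-case statements about one-shot schemes. The hard data are non-Gaussian, and no gain is claimed for the Gaussian data-noise model of~\cite{CLH}.

Several ingredients come from earlier work. Theorem~\ref{th:pc} is an estimate of the kind used in randomized linear algebra~\cite{HMT}, with the fading acting as the sketch. Its converse exploits the fact that a device cannot know whether it is exceptional. The same difficulty arises for type-threshold functions~\cite{Giridhar} and in the lower bound of Price and Xun for mergeable summaries~\cite{PriceXun}. The multilevel sketch combines the range finder of~\cite{HMT} with ideas from deflated trace estimation~\cite{Hutch} and multilevel Monte Carlo~\cite{Giles}. The new obstacle is that the devices never learn the subspaces to be deflated. Our hard data come from the hidden matching problem~\cite{BJK,GKKRW}. We extend the Fourier bound of Gavinsky \emph{et al.}~\cite{GKKRW} to a bound on Fisher information in terms of mutual information, in the spirit of~\cite{BarnesOzgur}.

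Section~\ref{se:model} sets up the problem. Sections~\ref{se:pc} and~\ref{se:var} treat the PCs and the variance, and Section~\ref{se:end} concludes. The longer proofs are in the Appendix.

\section{Models and Metrics}\label{se:model}

Logarithms are natural, and $c,C$ denote positive absolute constants that may change between lines. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Throughout, $N\ge6$ and $M<N$.

\subsection{Distributed Data}

Device $k$ holds a matrix $U_k\in\mathbb C^{N_t\times N}$ with $\|U_k\|_F\le1$. Its rows may be normalized samples or normalized local PCs. The local and pooled covariances are
\[
S_k=U_k^\He U_k,\qquad \Sb=\frac1K\sum_{k=1}^KS_k .
\]
For a Hermitian matrix $S$, let $\lambda_1(S)\ge\lambda_2(S)\ge\cdots$ be its eigenvalues and let $\mathcal P_M(S)$ be the projector onto its top $M$ eigenvectors.

\subsection{Blind Multi-access Channel}

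Each device has $N_t$ antennas and the server has $N_r$. As in~\cite{CLH}, path loss is compensated and the channel is constant over a block of $N$ uses. The devices are symbol-synchronous. In each block, device $k$ sends $X_k\in\mathbb C^{N_t\times N}$ and the server receives
\begin{equation}\label{eq:channel}
Y=\sum_{k=1}^KH_kX_k+W .
\end{equation}
The entries of $H_k\in\mathbb C^{N_r\times N_t}$ and $W$ are i.i.d.\ $\CN(0,1)$, independent across devices and blocks and independent of the data. Our schemes use no knowledge of any $H_k$.

The \emph{latency} $T$ is the total number of channel uses and is a multiple of $N$. For every dataset, each device has expected energy at most $\gamma T/K$. Thus $\gamma$ is the total SNR and $\gamma/K$ is the SNR per device. All terminals share a random seed, and devices may also use private randomness. There is no feedback.

\subsection{Separable Schemes}

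\begin{Definition}[Separable scheme]\emph{
A scheme is \emph{separable} if the server's estimate is computed from messages $m_1,\dots,m_K$, where, given the seed, each $m_k$ is drawn independently from a channel whose only input is $U_k$. Under a law that makes the $U_k$ independent, its \emph{information} is $\sum_kI(U_k;m_k\mid\text{seed})$. It has \emph{budget} $B$ on a family of such laws if its information is at most $B$ under each of them.}
\end{Definition}

The information is evaluated as though the server knew the law. A scheme is therefore not charged for anything that binning could save by exploiting structure common to the devices.

A \emph{digital} scheme has discrete messages whose total entropy is at most $T$ times the sum capacity of~\eqref{eq:channel} with receive CSI. We grant it error-free delivery. A \emph{time-sharing} scheme assigns disjoint channel uses to the devices, and $m_k$ consists of the received signal and the channel matrices in the uses of device $k$. For an input covariance $R$, Jensen's inequality gives $\E\log\det(I+HRH^\He)\le N_r\log(1+\Tr R)$. By concavity, both kinds of scheme have budget
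\begin{equation}\label{eq:budget}
B=N_rT\log(1+\gamma).
\end{equation}

\subsection{Error Metrics}

A PC estimate is a rank-$M$ projector $\hat P$. Following~\cite{CLH}, its \emph{mean square subspace distance} (MSSD) is $\E\|\hat P-\mathcal P_M(\Sb)\|_F^2$. We measure it on the following datasets.

\begin{Definition}[Datasets with a relative gap]\emph{
The class $\mathcal D(M,\delta,r)$ consists of the datasets whose pooled eigenvalues satisfy
\[
\lambda_M\ge\delta,\qquad \lambda_{M+1}\le\lambda_M/2,\qquad \sum_{j>M}\lambda_j\le r\lambda_M .
\]}
\end{Definition}
The last condition is automatic for $r=N/2$. For $r=0$ it says that the data have rank $M$.

For variance estimation we let $U_1,\dots,U_K$ be i.i.d.\ with an unknown law, and write $\Sigma=\E S_k$. The variance in a subspace with projector $A$ is $\Tr(A\Sigma)$. The variance explained by the PCs is
\[
v_M(\Sigma)=\Tr\big(\mathcal P_M(\Sigma)\Sigma\big)=\sum_{j\le M}\lambda_j(\Sigma).
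\]
Estimates of these quantities are judged by their \emph{mean square error} (MSE). When estimating $v_M$ we assume the eigengap
\begin{equation}\label{eq:gap}
\lambda_M(\Sigma)-\lambda_{M+1}(\Sigma)\ge\frac1{16M}.
\end{equation}

\section{Blind Estimation of the Principal Components}\label{se:pc}

\subsection{Design and Error Performance}

In a \emph{plain block}, all devices send $X_k=\sqrt{\gamma N/K}\,U_k$ at the same time. Given the data, the $N_r$ columns of $Y^\He/\sqrt{\gamma N}$ are independent, each with law
\begin{equation}\label{eq:plain}
\CN\Big(0,\ \Sb+\frac1{\gamma N}I\Big).
\end{equation}
So the channel turns any dataset into Gaussian samples that have the same PCs. With $T/N$ plain blocks the server collects $n=N_rT/N$ samples. It forms their sample covariance $\hat Q$ and outputs $\hat P=\mathcal P_M(\hat Q)$.

\begin{Theorem}[Error of uncoded superposition]\label{th:pc}\emph{
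Let $\gamma\ge1/\delta$ and $n\ge C(M+r)$. For every $K$ and every dataset in $\mathcal D(M,\delta,r)$,
\[
\E\|\hat P-\mathcal P_M(\Sb)\|_F^2\le\frac{CM(1+r)}n .
\]}
\end{Theorem}
\begin{proof}See Appendix~\ref{ap:pc}.\end{proof}

\subsection{Converse for Separable Schemes}

Both of our converses use the following construction. Let $d=4p$, and let $\mu$ be a uniformly random set of $p$ disjoint pairs in $\{1,\dots,d\}$. For $x\in\{\pm1\}^d$, let $x_\mu\in\{\pm1\}^\mu$ list the products $x_ix_j$ over the pairs $e=\{i,j\}\in\mu$. For $w\in\{\pm1\}^\mu$, the points with $x_\mu=w$ lie in the $3p$-dimensional subspace
\[
\mathcal H_{\mu,w}=\{x:\ x_i=w_ex_j\ \text{for all }e=\{i,j\}\in\mu\}.
\]
We say that a device \emph{holds} $x$ if the only nonzero row of its matrix is $x^\top/\sqrt d$, padded with zeros.

If $w$ is uniform, then a uniform point with $x_\mu=w$ is uniform on the cube and independent of $\mu$. A device therefore cannot tell whether its point lies in the hidden subspace. The next lemma shows that knowing the subspace saves the server at most half of the information.

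\begin{Lemma}\label{le:half}\emph{
Let $x$ be uniform on $\{\pm1\}^d$ and independent of $\mu$. Let $\zeta$ be conditionally independent of $x$ given $(\mu,x_\mu)$, and let $m$ be the output of a channel whose only input is $x$. Then $I(x;m)\le2I(x;m\mid\zeta)$.}
\end{Lemma}
\begin{proof}
The set $V$ of matched coordinates is a uniformly random half of $\{1,\dots,d\}$. Shearer's inequality~\cite{Shearer} gives $H(x_V\mid m,V)\ge H(x\mid m)/2$. By data processing,
\[
I(\zeta;m)\le I(x_\mu;m\mid\mu)\le I(x_V;m\mid V)\le I(x;m)/2 .
\]
The claim follows from $I(x;m)=I(\zeta;m)+I(x;m\mid\zeta)$.
\end{proof}

\begin{Theorem}[Information needed for the PCs]\label{th:pcconv}\emph{
Let $M\ge200$, $N\ge2M$ and $1/K\le\delta\le1/(48M)$. Suppose that a separable scheme has MSSD less than $1/8$ on every dataset in $\mathcal D(M,\delta,0)$, and has budget $B$ on the product laws supported in this class. Then $B\ge cM/\delta$.}
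\end{Theorem}
\begin{proof}See Appendix~\ref{ap:pcconv}.\end{proof}

Setting $\delta=1/K$ in Theorems~\ref{th:pc} and~\ref{th:pcconv} and using~\eqref{eq:budget} gives the first separation.

\begin{Corollary}\label{co:pc}\emph{
Let $M\ge200$, $N\ge2M$, $K\ge48M$ and $\gamma=K$. To reach MSSD $1/10$ on all of $\mathcal D(M,1/K,r)$,
\[
T=N\Big\lceil\frac{CM(1+r)}{N_r}\Big\rceil
\]
suffices for blind superposition, whereas every digital or time-sharing scheme needs
\[
T\ge\frac{cKM}{N_r\log K}.
\]}
\end{Corollary}

\begin{Remark}[The exponent is best possible]\emph{
Any scheme for~\eqref{eq:channel} can be replayed by time-sharing with latency $KT$ and the same $\gamma$. Each device sends its signal multiplied by $\sqrt K$, and the server adds the $K$ received signals and divides by $\sqrt K$. The gain is thus never more than $K$. For fixed dimensions, Corollary~\ref{co:pc} comes within a factor $O(\log K)$ of this limit.}
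\end{Remark}

\section{Blind Estimation of the Explained Variance}\label{se:var}

The gain in Section~\ref{se:pc} uses a weak component and a total power that grows with $K$. We now fix $\gamma=1$ and use only one receive antenna. A polynomial gain remains, and the hard data now have well-conditioned covariance on their support.

\subsection{Design of the Multilevel Sketch}

Plain blocks alone are not enough. If $\Sb$ has a few large eigenvalues, one block of $N$ uses estimates $\Tr(A\Sb)$ only to constant accuracy. Large eigenvalues call for many short transmissions, and small ones for a few long transmissions. The devices know neither the eigenvalues nor the eigenvectors, so they transmit at every length and leave the sorting to the server.

\subsubsection{Bursts}
A \emph{burst of size $m$} occupies $2m$ uses inside one block. The seed supplies two fresh $m\times N$ matrices $\Omega,\Omega'$ with i.i.d.\ $\CN(0,1)$ entries. Device $k$ privately draws a fresh $N_t\times N_t$ matrix $D_k$ with i.i.d.\ $\CN(0,1/N_t)$ entries and sends
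\[
K^{-1/2}D_kU_k\,[\,\Omega^\He\ \ \Omega'^\He\,].
\]
Its expected power is at most $1/K$. Let $h_k^\He$ be the channel from device $k$ to the receive antenna. After conjugation, the server has $\Omega y+\xi$ and $\Omega'y+\xi'$, where $\xi,\xi'$ are noise and $y=K^{-1/2}\sum_kU_k^\He D_k^\He h_k$. Given the data and the channel, the bursts are independent and
\begin{equation}\label{eq:Q}
y\sim\CN(0,Q),\qquad Q=\frac1K\sum_k\frac{\|h_k\|^2}{N_t}S_k .
\end{equation}
The server computes
\[
a=\tfrac1m\Omega^\He(\Omega y+\xi),\qquad a'=\tfrac1m\Omega'^\He(\Omega'y+\xi'),\qquad Z=\tfrac12(aa'^\He+a'a^\He).
\]

\subsubsection{Schedule}
Let $b=T/N\ge3$, and let $J$ be the largest integer with $2^J\le\min(N/2,b/3)$. The devices first send $2^J$ plain blocks, whose outputs~\eqref{eq:plain} we call \emph{probes}. Each level $\ell=0,\dots,J$ then gets $\lfloor b/(3J+3)\rfloor\ge1$ blocks, with bursts of size $2^\ell$. Level $J+1$ gets $\lfloor b/3\rfloor$ blocks, with bursts of size $\lfloor N/2\rfloor$. Each block carries as many bursts as fit in it.

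\subsubsection{Estimator}
For $0\le\ell\le J$, let $P_\ell$ project onto the span of the first $2^\ell$ probes. Set $P_{-1}=0$ and $P_{J+1}=I$. Let $Z_\ell$ be the average of $Z$ over the bursts of level $\ell$. The server outputs
\begin{equation}\label{eq:estimator}
\hat S=\sum_{\ell=0}^{J+1}\big(P_\ell Z_\ell P_\ell-P_{\ell-1}Z_\ell P_{\ell-1}\big).
\end{equation}
Only the server uses the probes, so the scheme is one-shot.

\subsection{Error Performance Analysis}

The analysis needs the variance of one burst and a bound on the covariance that the probes miss.

\begin{Lemma}\label{le:burst}\emph{
Fix $Q$ in~\eqref{eq:Q}. Then $\E Z=Q$, and for every Hermitian $F$,
\[
\Var\,\Tr(FZ)\le\Tr(FQFQ)+4(1+\Tr Q)^2\Big(\frac{\|F\|^2}m+\frac{\|F\|_F^2}{m^2}\Big).
\]}
\end{Lemma}

\begin{Lemma}\label{le:range}\emph{
If $P$ projects onto the span of $m$ probes, then $\E\|(I-P)\Sb(I-P)\|\le C/m$.}
\end{Lemma}

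Both lemmas are proved in Appendix~\ref{ap:burst}. Together they show that, at levels $0,\dots,J$, a burst of size $m$ contributes variance $O(1/m)$ after the projections in~\eqref{eq:estimator}. These levels are therefore equally efficient per channel use.

\begin{Theorem}[Error of the multilevel sketch]\label{th:sketch}\emph{
Let $K\ge N$, $T\ge3N$ and $\gamma=1$. For every dataset, $\E\hat S=\Sb$. For every fixed Hermitian $A$ with $\|A\|\le1$,
\[
\E\big|\Tr(A\hat S)-\Tr(A\Sb)\big|^2\le C\Big[\frac{\log^2N}T+\frac NT\min\Big(\Tr(\Sb^2),\frac NT\Big)\Big].
\]}
\end{Theorem}
\begin{proof}See Appendix~\ref{ap:sketch}.\end{proof}

To estimate $v_M$, half of the blocks are sent as plain blocks and yield $\hat P$ as in Section~\ref{se:pc}. The other half yield $\hat S$.

\begin{Corollary}\label{co:iid}\emph{
Let the data be i.i.d., $K\ge N$ and $\gamma=1$.
\begin{enumerate}
\item If $T\ge3N$, then for fixed Hermitian $A$ with $\|A\|\le1$, the estimate $\Tr(A\hat S)$ of $\Tr(A\Sigma)$ has MSE at most
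\[
C\Big[\frac1K+\frac{\log^2N}T+\frac NT\min\Big(\Tr(\Sigma^2),\frac NT\Big)\Big].
\]
\item If~\eqref{eq:gap} holds, $K\ge M^2$ and $T\ge M^2N^2$, then the estimate $\Tr(\hat P\hat S)$ of $v_M(\Sigma)$ has MSE at most $C(1/K+\log^2N/T)$.
\end{enumerate}}
\end{Corollary}
\begin{proof}See Appendix~\ref{ap:iid}.\end{proof}

\begin{Remark}[Relation to quantum messages]\emph{
A pure state of $q$ qubits is a unit vector in dimension $N=2^q$, and an observable is a Hermitian matrix $A$. Suppose that each device sent one such state and the server measured an observable with $\|A\|\le1$. It would learn $\Tr(A\Sb)$ with MSE at most $1/K$. By Theorem~\ref{th:sketch}, once $K\ge4^q$, a classical fading channel gives this accuracy with $O(q^2)$ uses per device. Unlike optical implementations of quantum protocols~\cite{Arrazola}, the receiver here only records noisy samples. The guarantee parallels that of high-precision shadow estimation, which uses joint measurements on many copies of a state~\cite{ChenLiLiu}.}
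\end{Remark}

\subsection{Converse for Separable Schemes}

For a function $f$ on $\{\pm1\}^d$ and uniform $x$, write $\mathcal T_\mu f(w)=\E[f(x)\mid x_\mu=w]$. Let $\varphi(D)=D\log(2+1/D)$ and $\varphi(0)=0$. This function is concave and increasing. The next lemma is an entropy version of the main estimate of~\cite{GKKRW}.

\begin{Lemma}\label{le:match}\emph{
Let $f\ge0$ satisfy $\E f=1$ and $\E f\log f=D$. For uniform $\mu$ and $w$,
\[
\E\big(\sqrt{\mathcal T_\mu f(w)}-1\big)^2\le\frac{C\varphi(D)}{\sqrt d}.
\]}
\end{Lemma}
\begin{proof}See Appendix~\ref{ap:match}.\end{proof}

\begin{Theorem}[Information needed for the variance]\label{th:varconv}\emph{
Let $N\ge4M$, and let $\mathcal F$ be the family of i.i.d.\ laws that satisfy~\eqref{eq:gap} and $\Tr(\Sigma^2)\le1/M$.
\begin{enumerate}
\item Consider a separable scheme with budget $B>0$ on $\mathcal F$. Even if the server is given $\mathcal P_M(\Sigma)$, its estimate $\hat v$ satisfies
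\[
\sup_{\mathcal F}\E\big(\hat v-v_M(\Sigma)\big)^2\ge\frac{c}{1+\min\{K,\ B\log(2+K/B)/\sqrt M\}} .
\]
\item There is a time-sharing scheme with budget $CK\sqrt M$ that estimates $\Tr(A\Sigma)$ with MSE at most $C/K$, for every i.i.d.\ law and every rank-$M$ projector $A$ known only to the server.
\end{enumerate}}
\end{Theorem}
\begin{proof}See Appendix~\ref{ap:varconv}.\end{proof}

The second part is a version of the known square-root-length classical descriptions of a qu\-an\-tum state~\cite{Raz,Gosset}. Combining the results gives the second separation.

\begin{Corollary}\label{co:gap}\emph{
Let $N\ge4M$ and let the data be i.i.d. Consider any one of the following tasks.
\begin{enumerate}
\item Estimate the variance in an $M$-dimensional subspace known only to the server, for all laws, with $K\ge N^2$.
\item Do the same for the laws with $\Tr(\Sigma^2)\le1/M$, with $K\ge N=4M$.
\item Estimate $v_M(\Sigma)$ without side information, for the laws satisfying~\eqref{eq:gap}, with $K\ge M^2N^2$.
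\end{enumerate}
For an absolute constant $C_0$, blind superposition at $\gamma=1$ has MSE at most $C_0/K$ with $T\le CK\log^2N$. If $M$ exceeds an absolute constant, every digital or time-sharing scheme with this worst-case MSE needs
\[
T\ge\frac{cK\sqrt M}{N_r\log(1+\gamma)} .
\]}
\end{Corollary}
\begin{proof}
The upper bound follows from Corollary~\ref{co:iid}. Each task includes the family $\mathcal F$, with $A=\mathcal P_M(\Sigma)$ in the first two. Since $K\ge4M$ is large, Theorem~\ref{th:varconv} gives $B\log(2+K/B)\ge cK\sqrt M$. For $B\le K$ the left side is at most $K\log3$, which is too small when $M$ is large. Hence $B>K$ and $B\log3\ge cK\sqrt M$. Now use~\eqref{eq:budget}.
\end{proof}

For example, take $K=N=4M$ in the second task, with $\gamma=1$ and $N_r$ fixed. The analog latency is $O(K\log^2K)$ and the digital latency is $\Omega(K^{3/2})$.

\begin{Remark}[Role of feedback]\emph{
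The one-shot restriction is essential. If the server could announce the projector $A$, each device could return one random bit with mean $\Tr(AS_k)$, and the MSE would be at most $1/K$. Blind superposition comes within a factor $O(\log^2N)$ of this uplink cost without the announcement.}
\end{Remark}

\section{Concluding Remarks}\label{se:end}

For one-shot DPCA with many devices, analog transmission without CSI has a polynomial worst-case latency advantage over every digital scheme. The converses also apply to analog time-sharing, so the advantage comes from letting the signals overlap. It does not require them to add in phase.

Two questions remain open. One is whether the factor $\log^2N$ in Theorem~\ref{th:sketch} is needed. The other is the optimal error for general datasets when $N\le T\le N^2$, where the last term of that theorem can dominate.

\appendix

\subsection{Proof of Theorem~\ref{th:pc}}\label{ap:pc}

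Write $P=\mathcal P_M(\Sb)$. In an eigenbasis, the covariance in~\eqref{eq:plain} is $\mathsf{diag}(Q_1,Q_2)$, where $Q_1$ is $M\times M$. Let $q$ be the least eigenvalue of $Q_1$. Since $1/(\gamma N)\le\lambda_M/4$,
\[
\|Q_2\|\le0.6\,q,\qquad \Tr Q_2\le r\lambda_M+1/\gamma\le(r+1)q .
\]
Split the $N\times n$ sample matrix into the corresponding independent row blocks $Y_1$ and $Y_2$.

We use the covariance bound of~\cite{KL}. For $n$ centered Gaussian samples with covariance $R$ and $t\ge1$, with probability at least $1-e^{-t}$,
\[
\|\hat R-R\|\le C\big(\sqrt{\|R\|s}+s\big),\qquad s=(\Tr R+t\|R\|)/n .
\]
The complex case follows by identifying $\mathbb C^N$ with $\mathbb R^{2N}$. Apply this with $t=cn$ to $Q_1^{-1/2}Y_1$ and to $Y_2$. As $n\ge C(M+r)$, with probability at least $1-2e^{-cn}$,
\begin{equation}\label{eq:good}
Y_1Y_1^\He/n\succeq0.9\,qI,\qquad \|Y_2Y_2^\He/n\|\le0.7\,q .
\end{equation}

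Let $\Theta=Y_2Y_1^\He(Y_1Y_1^\He)^{-1}$ and $Y_\perp=Y_2-\Theta Y_1$. Then $Y_\perp Y_1^\He=0$, so $\hat Q=G_1+G_2$ with
\[
G_1=\begin{bmatrix}I\\ \Theta\end{bmatrix}\frac{Y_1Y_1^\He}n\begin{bmatrix}I\\ \Theta\end{bmatrix}^\He,\qquad
G_2=\mathsf{diag}\big(0,\,Y_\perp Y_\perp^\He/n\big).
\]
On the event~\eqref{eq:good}, $G_1$ has rank $M$, $\lambda_M(G_1)\ge0.9q$, and $\lambda_{M+1}(\hat Q)\le\|G_2\|\le0.7q$.

Let $V$ consist of the top $M$ orthonormal eigenvectors of $G_1$, with eigenvalue matrix $L$. Let $V'$ consist of the bottom $N-M$ eigenvectors of $\hat Q$, with eigenvalue matrix $L'$. The range of $V$ is the graph of $\Theta$, so $\|(I-P)V\|_F\le\|\Theta\|_F$. Moreover,
\[
L'V'^\He V-V'^\He VL=V'^\He G_2V=V'^\He G_2(I-P)V .
\]
Comparing entries gives $\|V'^\He V\|_F\le(0.7/0.2)\|\Theta\|_F$. By the triangle inequality through $VV^\He$, we get $\|\hat P-P\|_F\le4.5\sqrt2\,\|\Theta\|_F$.

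The mean of the complex inverse Wishart distribution gives
\[
\E\|\Theta\|_F^2=\frac{\Tr Q_2\ \Tr Q_1^{-1}}{n-M}\le\frac{M(r+1)}{n-M}.
\]
The complement of~\eqref{eq:good} adds at most $4Me^{-cn}\le CM/n$ to the MSSD.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:pcconv}}\label{ap:pcconv}

All information quantities are conditioned on the seed.

\emph{The datasets.} Let $p=\lfloor(M-1)/3\rfloor$, so that $p\ge\max(64,M/4)$, and let $d=4p$. Draw $(\mu,w)$ uniformly. Extend $\mathcal H_{\mu,w}$ to dimension $M-1$ by adding at most two coordinate directions outside the first $d$. Let $\Pi$ be the projector onto the result.

The first $\lfloor K/2\rfloor$ devices each have one unit row, cycling through an orthonormal basis of this subspace. Since $K\ge48M$, they contribute at least $\Pi/(6M)$ to $\Sb$. Let $\mathcal K$ be the set of the other devices. Draw a uniform subset $\mathcal J\subset\mathcal K$ of size $\lceil8\delta K\rceil$, and note that $|\mathcal J|/|\mathcal K|\le18\delta\le1/2$. The devices in $\mathcal K\setminus\mathcal J$ hold independent uniform points with $x_\mu=w$. All devices in $\mathcal J$ hold the same point $v$, which is independent and uniform on the cube.

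For $e=\{i,j\}\in\mu$ with $i<j$, let $z_e=(v_i-w_ev_j)/2$. Given $(\mu,w)$, the $z_e$ are independent. They equal $0$ with probability $1/2$ and $\pm1$ with probability $1/4$ each. Put $u=v/\sqrt d$. In the orthonormal vectors $(\mathbf e_i-w_e\mathbf e_j)/\sqrt2$, where $\mathbf e_i$ is a coordinate vector, $(I-\Pi)u$ has coordinates $\sqrt{2/d}\,z$.

The event $\mathcal G=\{\|z\|^2\ge p/2\}$ has conditional probability at least $1/2$. On $\mathcal G$ we have $\|(I-\Pi)u\|^2\ge1/4$. The least nonzero eigenvalue of $\Pi+uu^\top$ is then $1-\|\Pi u\|\ge1/8$. Also $\Sb$ has rank $M$ and $\Sb\succeq8\delta(\Pi+uu^\top)$. So on $\mathcal G$ the dataset lies in $\mathcal D(M,\delta,0)$, and
\[
\mathcal P_M(\Sb)=\Pi+\tilde u\tilde u^\top,\qquad \tilde u=(I-\Pi)u/\|(I-\Pi)u\| .
\]

\emph{The messages say little about $v$.} For fixed $(\mu,w,\mathcal J,v)$ in $\mathcal G$, the data have a product law supported in the class. The information of the devices in $\mathcal K\setminus\mathcal J$ is therefore at most $B$, and it does not depend on $v$. Let $I_k$ be the mutual information across the channel of device $k$ when it holds a uniform point of the cube. Average over $(\mu,w,\mathcal J)$, using that each device avoids $\mathcal J$ with probability at least $1/2$. Lemma~\ref{le:half} with $\zeta=(\mu,w)$ then gives $\sum_{k\in\mathcal K}I_k\le4B$.

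Given $(\mu,w,\mathcal J)$, only the messages from $\mathcal J$ depend on $v$, and all messages are independent given $v$. Hence
\[
\iota:=I(v;m_1,\dots,m_K\mid\mu,w,\mathcal J)\le\E\sum_{k\in\mathcal J}I_k\le72\,\delta B .
\]

\emph{The error is large.} Let $g$ be a unit top eigenvector of $F=(I-\Pi)\hat P(I-\Pi)$. Then $gg^\He$ is a rank-one projector nearest to $F$. So on $\mathcal G$,
\[
\|\hat P-\mathcal P_M(\Sb)\|_F^2\ge\|F-\tilde u\tilde u^\top\|_F^2\ge\tfrac14\|gg^\He-\tilde u\tilde u^\top\|_F^2=\tfrac12\big(1-|g^\He\tilde u|^2\big).
\]
Let $\tilde g$ list the coordinates of $g$ in the orthonormal vectors above. On $\mathcal G$ we have $|g^\He\tilde u|^2\le2|\tilde g^\He z|^2/p$. The vector $z$ is $1$-sub-Gaussian, so $\E\exp(|\tilde g^\He z|^2/4)\le\sqrt2$ for each fixed $\tilde g$ of norm at most one. For complex $\tilde g$ this follows from the real case by convexity. The Donsker--Varadhan inequality now gives $\E|\tilde g^\He z|^2\le4(\iota+1)$ for the actual, random $\tilde g$. Therefore
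\[
\E\big[\|\hat P-\mathcal P_M(\Sb)\|_F^2\,1_{\mathcal G}\big]\ge\frac12\Big(\frac12-\frac{8(\iota+1)}p\Big).
\]
If $\iota\le p/64$, the right side is at least $1/8$, contrary to the assumption. Thus $72\delta B>p/64\ge M/256$.\hfill$\square$

\subsection{Proofs of Lemmas~\ref{le:burst} and~\ref{le:range}}\label{ap:burst}

For $\omega\sim\CN(0,I)$ we have $\E[\omega\omega^\He yy^\He\omega\omega^\He]=yy^\He+\|y\|^2I$. So, given $y$, the vectors $a$ and $a'$ are independent with mean $y$ and covariance $sI$, where $s=(1+\|y\|^2)/m$. This gives $\E Z=Q$ and
\[
\E|a'^\He Fa|^2=\E\big[(y^\He Fy)^2+2s\|Fy\|^2+s^2\|F\|_F^2\big].
\]
Now $\Tr(FZ)=\Re(a'^\He Fa)$, $\Var(y^\He Fy)=\Tr(FQFQ)$ and $\E\|y\|^4\le2(\Tr Q)^2$. Lemma~\ref{le:burst} follows.

For Lemma~\ref{le:range}, write the probes as $R^{1/2}g_i$, where $R=\Sb+I/N$ and $g_i\sim\CN(0,I)$. Note that $\Tr R\le2$. Let $v$ be a unit vector orthogonal to all $m$ probes. Then $x=R^{1/2}v$ satisfies the $m$ real Gaussian equations $\Re(g_i^\He x)=0$. It also lies in the image of the unit ball under $R^{1/2}$. This is a subset of $\mathbb R^{2N}$ whose radius $\rho$ and Gaussian width $\nu$ are at most $2$.

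The matrix deviation inequality~\cite[Sec.~9.1]{Vershynin} applies to such a symmetric set and a standard Gaussian matrix $G$ with $m$ rows. It states that
\[
\sup_x\big|\|Gx\|-\sqrt m\|x\|\big|\le C(\nu+t\rho)
\]
with probability at least $1-2e^{-t^2}$. On this event $v^\He\Sb v\le\|x\|^2\le C(1+t)^2/m$ for all such $v$. Integrating over $t$ finishes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:sketch}}\label{ap:sketch}

Condition on the probes. Since $\E Q=\Sb$, each $Z_\ell$ has mean $\Sb$, and the mean of~\eqref{eq:estimator} telescopes to $\Sb$. Put $F_\ell=P_\ell AP_\ell-P_{\ell-1}AP_{\ell-1}$. Then
\[
\Tr(A\hat S)=\sum_{\ell=0}^{J+1}\Tr(F_\ell Z_\ell),
\]
and different blocks contribute independently.

Fix a level with burst size $m$, and write $F=F_\ell$. We have $\|F\|\le2$ and $\mathrm{rank}\,F\le\mathrm{rank}\,P_\ell\le3m$. The weights in~\eqref{eq:Q} are independent, with mean one and variance at most one. Hence $\E(1+\Tr Q)^2\le C$ and
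\[
\Var\,\Tr(FQ)\le4/K,\qquad \E\,\Tr(FQFQ)\le\Tr(F\Sb F\Sb)+4/K .
\]
A block holds at least $N/(4m)$ bursts, which are independent given its channel. Use Lemma~\ref{le:burst}, the law of total variance and $K\ge N\ge m$. The average of $\Tr(FZ)$ over one block then has variance at most
\begin{equation}\label{eq:block}
\frac CN\big[1+m\,\Tr(F\Sb F\Sb)\big].
\end{equation}

Let $\Delta=P_\ell-P_{\ell-1}$, so that $F=\Delta AP_\ell+P_{\ell-1}A\Delta$. Since $\|\Sb^{1/2}\|_F\le1$ and $\Delta\preceq I-P_{\ell-1}$,
\begin{equation}\label{eq:deflate}
\Tr(F\Sb F\Sb)=\|\Sb^{1/2}F\Sb^{1/2}\|_F^2\le4\|\Sb^{1/2}\Delta\|^2\le4\|(I-P_{\ell-1})\Sb(I-P_{\ell-1})\| .
\end{equation}
Now average over the probes. For $1\le\ell\le J$, Lemma~\ref{le:range} bounds the mean of~\eqref{eq:deflate} by $C/m$. For $\ell=0$ the same bound is immediate. So~\eqref{eq:block} has mean at most $C/N$. Each of these $J+1$ levels has at least $b/(6J+6)$ blocks, and together they contribute at most $C(J+1)^2/T\le C\log^2N/T$.

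At level $J+1$, the mean of~\eqref{eq:deflate} is at most $C2^{-J}\le C(1/N+N/T)$. Also $\Tr(F\Sb F\Sb)\le4\Tr(\Sb^2)$. This level has at least $b/6$ blocks, so it contributes at most
\[
\frac CT\Big[1+N\min\Big(\Tr(\Sb^2),\frac NT\Big)\Big].
\]
Adding the contributions proves the theorem.\hfill$\square$

\subsection{Proof of Corollary~\ref{co:iid}}\label{ap:iid}

The first part follows from Theorem~\ref{th:sketch}, since $\Var\,\Tr(A\Sb)\le1/K$ and $\E\,\Tr(\Sb^2)\le\Tr(\Sigma^2)+1/K$.

For the second part, let $P=\mathcal P_M(\Sigma)$, $E_1=\Sb-\Sigma$ and $E_2=\hat Q-I/N-\Sigma$. Here $\hat Q$ averages $n=\lfloor T/(2N)\rfloor$ samples. Independent centered vectors $\eta_i$ in a Hilbert space satisfy
\[
\E\Big\|\sum_i\eta_i\Big\|^4\le\sum_i\E\|\eta_i\|^4+3\Big(\sum_i\E\|\eta_i\|^2\Big)^2 .
\]
Apply this to the $S_k$, and to the outer products of the samples given the data. It yields $\E\|E_1\|_F^4+\E\|E_2\|_F^4\le C(K^{-2}+n^{-2})$.

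The eigengap (see also~\cite{Vu}) and the fact that $\hat P$ maximizes $\Tr(\hat P\hat Q)$ give
\[
\frac{\|\hat P-P\|_F^2}{32M}\le\Tr\big((P-\hat P)\Sigma\big)\le\|E_2\|_F\|\hat P-P\|_F .
\]
Hence $\|\hat P-P\|_F\le32M\|E_2\|_F$. The error of the estimate is
\[
\Tr\big(\hat P(\hat S-\Sb)\big)+\Tr(PE_1)+\Tr\big((\hat P-P)E_1\big)-\Tr\big((P-\hat P)\Sigma\big).
\]
Given the data, $\hat P$ and $\hat S$ are independent. As $T\ge N^2\ge6N$, Theorem~\ref{th:sketch} bounds the mean square of the first term by $C\log^2N/T$. The second term has mean square at most $1/K$. The last two are bounded together by $32M\|E_2\|_F(\|E_1\|_F+\|E_2\|_F)$. Their mean square is at most
\[
CM^2\Big(\frac1{K^2}+\frac{N^2}{T^2}\Big)\le C\Big(\frac1K+\frac1T\Big).
\]
This proves the second part.\hfill$\square$

\subsection{Proof of Lemma~\ref{le:match}}\label{ap:match}

The first two steps follow~\cite{GKKRW}.

\emph{Fourier expansion.} For a function $g$ on the cube, let $W_j(g)$ be the sum of its squared Fourier coefficients of degree $j$. The operator $\mathcal T_\mu$ keeps exactly the coefficients indexed by unions of pairs of $\mu$. Thus
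\begin{equation}\label{eq:fourier}
\E(\mathcal T_\mu g(w)-\E g)^2=\sum_{j=1}^p\beta_jW_{2j}(g),\qquad \beta_j=\binom pj\Big/\binom d{2j}\le\Big(\frac{ej}d\Big)^j .
\end{equation}
The function $t\mapsto(et/d)^t$ is log-convex, so $\beta_j\le\max\{e/d,(e/4)^{d/4}\}\le C/d$.

\emph{Sets.} Let $\mathcal A$ have density $\alpha>0$ in the cube, and put $\Lambda=\log(e/\alpha)$. We claim that
\begin{equation}\label{eq:set}
\E|\mathcal T_\mu1_{\mathcal A}(w)-\alpha|\le C\alpha\Lambda/\sqrt d .
\end{equation}
The left side is at most $2\alpha$, so we may assume that $e^3\Lambda^2\le d/2$. Let $g=1_{\mathcal A}/\alpha$. For $0<\rho\le1$, hypercontractivity~\cite[Ch.~9]{ODonnell} gives
\[
\sum_j\rho^jW_j(g)\le\|g\|_{1+\rho}^2\le e^{2\rho\Lambda}.
\]
For $j\le\Lambda$, the choice $\rho=j/\Lambda$ gives $W_{2j}(g)\le(e\Lambda/j)^{2j}$. These terms contribute at most $\sum_{j\ge1}(e^3\Lambda^2/d)^j\le2e^3\Lambda^2/d$ to~\eqref{eq:fourier}. The remaining weights sum to at most $\E g^2\le e^\Lambda$. By log-convexity they contribute at most
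\[
e^\Lambda\max\{(e\Lambda/d)^\Lambda,(e/4)^{d/4}\}\le C\Lambda/d .
\]
The Cauchy--Schwarz inequality gives~\eqref{eq:set}.

\emph{Densities.} Assume $D>0$. We have $D=\E\psi(f)$, where $\psi(t)=t\log t-t+1$. Also $\psi(t)\ge c(t-1)^2$ on $[0,2]$ and $\psi(t)\ge ct\log t$ on $[2,\infty)$. Put $f_1=\min(f,2)$, $f_2=f-f_1$ and $\eta_i=\mathcal T_\mu f_i(w)-\E f_i$. Then
\[
\E(f_1-1)^2\le CD,\qquad \E[f\log f;\,f>2]\le CD,
\]
and
\[
\big(\sqrt{\mathcal T_\mu f(w)}-1\big)^2\le\min\{|\eta_1+\eta_2|,(\eta_1+\eta_2)^2\}\le4\eta_1^2+2|\eta_2| .
\]
By~\eqref{eq:fourier}, $\E\eta_1^2\le CD/d$. Next, $f_2=\int_2^\infty1_{\{f>t\}}\,dt$. Let $\alpha_t$ be the density of $\{f>t\}$. Concavity gives $\alpha\log(e/\alpha)\le\alpha\log(1/s)+s$ for all $s>0$. Taking $s=D/t^2$ and using~\eqref{eq:set},
\[
\E|\eta_2|\le\frac C{\sqrt d}\int_2^\infty\Big(\alpha_t\log\frac{t^2}D+\frac D{t^2}\Big)dt\le\frac{C\varphi(D)}{\sqrt d}.
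\]
This proves the lemma.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:varconv}}\label{ap:varconv}

\emph{The laws.} Let $p=M$ and $d=4M$. Fix $(\mu,w)$ and $\theta\in[1/4,3/4]$. Each device independently draws a sign $\sigma$ with mean $\theta$ and holds a uniform point with $x_\mu=\sigma w$. Then $\E x_ix_j=\theta w_e$ for $e=\{i,j\}\in\mu$, and $\E x_ix_j=0$ for all other $i\ne j$. The nonzero eigenvalues of $\Sigma$ are $(1+\theta)/d$, $1/d$ and $(1-\theta)/d$, with multiplicities $M$, $2M$ and $M$. The law thus lies in $\mathcal F$, and
\[
v_M(\Sigma)=(1+\theta)/4 .
\]
We reveal $(\mu,w)$ to the server, which determines $\mathcal P_M(\Sigma)$. Let $(\mu,w)$ be uniform. Let $\theta$ be independent of it, with a fixed smooth prior that vanishes at the endpoints and has finite Fisher information.

\emph{One device.} Fix the seed. Let $p_0$ be the density of $m_k$ when device $k$ holds a uniform point. Let $f_{m_k}$ be the posterior density of that point relative to the uniform law. Given $\sigma=\pm1$, the message has density $p_\pm(m_k)=p_0(m_k)\,\mathcal T_\mu f_{m_k}(\pm w)$. Under $\theta$ its density is
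\[
p_\theta=\tfrac{1+\theta}2p_++\tfrac{1-\theta}2p_-\ge\tfrac18(p_++p_-).
\]
Its Fisher information about $\theta$ therefore satisfies
\[
\Phi_k=\int\frac{(p_+-p_-)^2}{4p_\theta}\le2\int\frac{(p_+-p_-)^2}{p_++p_-}\le\min\Big\{4,\ 8\sum_\pm\int\big(\sqrt{p_\pm}-\sqrt{p_0}\big)^2\Big\}.
\]
Let $I_k$ be the mutual information between a uniform point and $m_k$, given the seed. It is the mean of $\E f_{m_k}\log f_{m_k}$ over $m_k$ and the seed. Average over $(\mu,w)$ and the seed. Lemma~\ref{le:match} and the concavity of $\varphi$ give $\E\Phi_k\le C\varphi(I_k)/\sqrt M$.

\emph{All devices.} Under the joint law, each device's point is uniform, and $\zeta=(\mu,w,\theta)$ satisfies the hypothesis of Lemma~\ref{le:half}. The budget therefore gives $\sum_kI_k\le2B$. Given $\zeta$ and the seed, the messages are independent, so their Fisher informations add. By concavity,
\[
\E\sum_k\Phi_k\le\min\Big\{4K,\ \frac{CK\varphi(2B/K)}{\sqrt M}\Big\}\le C\min\Big\{K,\ \frac{B\log(2+K/B)}{\sqrt M}\Big\}.
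\]
The van Trees inequality~\cite{GillLevit} bounds the Bayes MSE from below by the reciprocal of the prior information plus the mean Fisher information. Apply it given $(\mu,w)$ and the seed, and then use Jensen's inequality. Every estimate of $\theta$ has Bayes MSE at least $1/(C+\E\sum_k\Phi_k)$. This proves the first part.

\emph{Achievability.} Each device sends, alone and at unit power, one burst of size $m=\lceil\sqrt M\rceil$ with its own $\Omega,\Omega'$. This is the burst of Section~\ref{se:var} with $K=1$. It yields a matrix $Z^{(k)}$ with mean $\Sigma$. Since $\|A\|=1$ and $\|A\|_F^2\le m^2$, Lemma~\ref{le:burst} gives $\E[\Tr(AZ^{(k)})^2]\le C$. The average of these $K$ independent estimates has MSE at most $C/K$. Each device uses a unit-SNR channel with one receive antenna $2m$ times, so the budget is at most $2mK\log2$.\hfill$\square$

\end{document}
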